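\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bm}{\boldsymbol}
\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\K}{{\bm K}}
\newcommand{\Q}{{\bm Q}}
\newcommand{\M}{{\bm M}}
\newcommand{\I}{{\bm I}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp rates and almost optimal cost in the samplet matrix algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
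Harbrecht, Multerer, Schenk and Schwab multiply samplet compressed
$N\times N$ matrices exactly on the compression pattern with
$\cO(N\log^2N)$ operations. They also infer from pseudodifferential
calculus that regularized inverses remain compressible. We improve both
parts of this algebra. The exact product is computed with
$N(\log N)^{1+o(1)}$ operations, and the exponent of the logarithm is
optimal. For elliptic kernels and quasi-uniform points in a Lipschitz
domain, we prove that holomorphic functions of the kernel matrix,
including the unregularized inverse, lie within spectral distance
$\cO(1/\eta)$ of the S-format, relative to the size of the function.
Here $\eta$ is the admissibility parameter, and the constant depends
neither on $N$ nor on the regularization. This rate is sharp for any
number of vanishing moments. For Mat\'ern kernels and fixed $\eta$,
such an approximation is computed with $\cO(N)$ operations.
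\end{abstract}
\maketitle

\section{Introduction}
Samplets \cite{HM21} are orthonormal multiresolution bases with
vanishing moments on scattered data sites. In such a basis, a kernel
matrix $\K$ on $N$ quasi-uniform sites in $\R^d$ is close to a matrix
with $\cO(N\log N)$ entries. The positions of these entries form the
\emph{compression pattern}. It depends on the sites and on an
admissibility parameter $\eta$, but not on the kernel. Matrices
supported on the pattern are said to be in \emph{S-format}.

Harbrecht, Multerer, Schenk and Schwab \cite{HMSS} have built a matrix
algebra on this format. By \cite[Theorem 4.3]{HMSS}, the product of two
S-formatted matrices can be evaluated exactly on the pattern with
$\cO(N\log^2N)$ operations. For inverses and matrix functions, they
argue with the underlying integral operator $\cK$: for fixed $\mu>0$,
the inverse of $\cK+\mu I$ is again a pseudodifferential operator. This
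gives no estimate for the matrix $(\K+\mu\I)^{-1}$ that is uniform in
$N$ and $\mu$. However, with the scaling $\|\K\|\sim1$, interpolation
requires $\mu=0$, and regression with a fixed noise level requires
$\mu\sim1/N$. The inverse is computed in \cite{HMSS} by selected
inversion, at an expected cost of order $N^{3/2}$ for $d=2$ and $N^2$
for $d=3$. The later accounts \cite{HKM,HM25} rest on the same
arguments, and we know of no improvement of these results.

In this article, we first lower the cost of the exact product, under
the hypotheses of \cite{HMSS}, to
\[
\cO\big(N\log N\,e^{3\sqrt{\log\log N}}\big)=N(\log N)^{1+o(1)},
\]
see Theorem~\ref{thm:product}. Since the pattern has $\sim N\log N$
entries, the exponent of the logarithm is optimal.

We then establish the functional calculus for the matrices themselves.
For an elliptic kernel and a function $f$ that is holomorphic on a
truncated sector $\cD$ around the spectrum of $\K$,
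Theorem~\ref{thm:function} provides an S-formatted matrix ${\bm B}$ with
\[
\|f(\K)^\Sigma-{\bm B}\|\le C\eta^{-1}\max_{\cD}|f|.
\]
Here, the superscript indicates samplet coordinates, the norm is the
spectral norm, and $C$ is independent of $N$, $\eta$ and $f$. This
covers $(\K+\mu\I)^\alpha$ for each real $\alpha$, uniformly in
$\mu\ge0$. For Mat\'ern kernels, such a matrix can be computed at a cost
that is linear in $N$ and polynomial in $\eta$, in every dimension
(Theorem~\ref{thm:linear}). The rate $\eta^{-1}$ is sharp already for
$\K^{-1}$ on a regular grid in a cube (Theorem~\ref{thm:sharp}). Thus,
unlike for $\K$ itself, more vanishing moments do not improve the rate.
The obstruction is the boundary of the domain.

Related results concern other formats or geometries.
$\mathcal H^2$-matrices can be multiplied approximately in linear
complexity \cite{Boe}. Inverses of kernel matrices associated with
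differential operators admit sparse Cholesky approximations \cite{SSO}
and $\mathcal H$-matrix approximations \cite{AFM}. These converge much
faster than $\eta^{-1}$, but use factors adapted to the kernel. Wavelet
compression of covariance and precision operators on closed manifolds
is studied in \cite{HHKS}, and \cite{HR} gives a linear cost solver
based on interpolets for grids on an interval. Exponential localization
of Lagrange functions is known for kernels of integer order in the
absence of a boundary \cite{HNW}.

We rely on several known ideas. The product is reduced to very oblong
dense products. That these have almost linear cost is due to Lotti and
Romani \cite{LR}; see \cite{Uz} for recent bounds. Our explicit version
uses Pan's trilinear aggregation \cite{Pan} and is modelled on the
simultaneous products of \cite{CKSU}; compare also \cite{SB}. Deducing
banded approximation from smoothness under modulations is a standard
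device, see \cite{GK}. At the boundary, we use Savar\'e's difference
quotients \cite{Sav}, which were carried over to the fractional
Laplacian in \cite{BN}. The resulting gain of half an order is familiar
from surface spline interpolation \cite{Joh}.

Section~\ref{sec:rkhs} introduces the kernels and
Section~\ref{sec:samplets} the samplets. The four theorems are proved in
Section~\ref{sec:algebra}. Section~\ref{sec:conclusion} lists what
remains open, and Appendix~\ref{sec:pdo} contains the arguments that
need pseudodifferential calculus.

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also
$B\lesssim A$. The constant may depend on the domain, the kernel, the
number of vanishing moments, the opening angle of $\cD$, and the
constants in the assumptions on the sites and the cluster tree. It
depends on $\eta$ only in Subsection~\ref{sec:mult}. Logarithms are
natural.

\section{Reproducing kernel Hilbert spaces}\label{sec:rkhs}
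Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let
$X=\{x_1,\dots,x_N\}\subset\Omega$ be \emph{quasi-uniform}, so that its
fill distance and its separation radius $q_X$ are both comparable to
$h:=N^{-1/d}$. We equip $\mathbb C^N$ with the inner product
$\langle u,v\rangle=N^{-1}\sum_iu_i\overline{v_i}$. Its norm and the
induced matrix norm, which is the spectral norm, are denoted by
$\|\cdot\|$. The $L^2(\R^d)$ pairing is $(\cdot,\cdot)$. For $a\ge1$, set
\[
\Lambda_a:=(a^2-\Delta)^{1/2},\qquad\|g\|_{s,a}:=\|\Lambda_a^sg\|_{L^2(\R^d)}.
\]

\begin{definition}
Let $\tau>\max\{1,d/2\}$. A real, symmetric, continuous kernel $\kappa$
on $\R^d\times\R^d$ is \emph{elliptic} if its integral operator $\cK$
belongs to the class $OPS^{-2\tau}$ of Appendix~\ref{sec:pdo} and
satisfies $(\cK v,v)\gtrsim\|v\|_{H^{-\tau}}^2$. The \emph{kernel
matrix} is $\K:=N^{-1}[\kappa(x_i,x_m)]_{i,m=1}^N$.
\end{definition}

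Such a kernel reproduces $H^\tau(\R^d)$ with an equivalent norm. It need
not be translation invariant. Up to a constant factor and a dilation of
$\Omega$, the Mat\'ern kernel of smoothness $\tau-d/2$ is the case
$\cK=\Lambda_1^{-2\tau}$. For $d\ge2$, every smoothness is allowed.

We embed $\cK$ in a family of operators with correlation length $1/a$.
For a unit vector $e\in\R^d$, let $\ad\mathcal A:=i[e\cdot x,\mathcal A]$.
For matrices, $e\cdot x$ stands for $\operatorname{diag}(e\cdot x_i)$.

\begin{lemma}\label{lem:family}
There are real, symmetric operators $\cK_a$, continuously differentiable
in $a\ge1$, with $\cK_1=\cK$ and the following properties. The operators
$\cC_a:=\Lambda_a^\tau\cK_a\Lambda_a^\tau$ form a bounded set in $OPS^0$
and satisfy $\cC_a\gtrsim I$. The operators
\begin{equation}\label{eq:family}
a^{-1}\Lambda_a^{\tau+1}(\partial_a\cK_a)\Lambda_a^{\tau+1},\quad
\Lambda_a^{\tau}(\ad\cK_a)\Lambda_a^{\tau+1},\quad
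\Lambda_a^{\tau+1}(\ad^2\cK_a)\Lambda_a^{\tau+1}
\end{equation}
are bounded on $L^2(\R^d)$, uniformly in $a$ and $e$.
\end{lemma}

For Mat\'ern kernels, we always take $\cK_a=\Lambda_a^{-2\tau}$, whose
kernel is $\kappa_a(x-y)$ with $\kappa_a(x)=a^{d-2\tau}\kappa_1(ax)$.
The lemma then follows by differentiating the symbol
$(a^2+|\zeta|^2)^{-\tau}$. The general case is treated in
Appendix~\ref{sec:pdo}.

From now on, $1\le a\le1/h$. Let $Eg:=[g(x_i)]_i$, with adjoint
$E'u=N^{-1}\sum_iu_i\delta_{x_i}$, and let $\K_a:=E\cK_aE'$. Then
$\K_1=\K$. Lemma~\ref{lem:family} and duality give
\begin{equation}\label{eq:energy}
\|\K_a^{1/2}u\|\sim\|E'u\|_{-\tau,a},\qquad
\|\K_a^{-1/2}Eg\|\lesssim\|g\|_{\tau,a}.
\end{equation}
On the disjoint balls $B_i=B(x_i,q_X)$, the Sobolev embedding reads
\begin{equation}\label{eq:sobolev}
h^d|g(x_i)|^2\lesssim\|g\|_{L^2(B_i)}^2+h^{2\tau}|g|_{H^\tau(B_i)}^2.
\end{equation}
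Hence $\|Eg\|\lesssim a^{-\tau}\|g\|_{\tau,a}$. Conversely, a sum $g$ of
bump functions on the $B_i$ interpolates a given $u$ with
$\|g\|_{\tau,a}\lesssim h^{-\tau}\|u\|$, so that
$\|u\|\lesssim h^{-\tau}\|E'u\|_{-\tau,a}$. We can therefore fix numbers
$\underline c\sim h^{2\tau}$ and $\overline c\sim1$ such that
\begin{equation}\label{eq:spectrum}
2\underline c\,\I\le\K_a\le\tfrac12\overline c\,a^{-2\tau}\I
\quad\text{for all }1\le a\le1/h.
\end{equation}

The influence of the boundary is captured by the next estimate, which
is proved in Appendix~\ref{sec:pdo}.

\begin{proposition}\label{prop:boundary}
For all $u\in\mathbb C^N$ and $\rho\gtrsim h$, we have
\[
\|E'u\|_{-\tau-1,a}\lesssim(\rho/a)^{1/2}
\big(\|\K_a^{1/2}u\|+\rho^{-\tau}\|\K_au\|\big).
\]
\end{proposition}

\section{Samplet matrix compression}\label{sec:samplets}
\subsection{Samplets}
We use the construction of \cite{HM21,HMSS}. Let $\cT$ be a binary
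cluster tree with root $X$ and leaves on level $J$, and let $\cT_j$ be
the set of clusters on level $j$. As in \cite{HMSS}, we assume
\begin{equation}\label{eq:tree}
|\nu|\sim2^{J-j},\qquad\diam(\nu)\sim h_j:=2^{-j/d}\qquad(\nu\in\cT_j).
\end{equation}
Thus $2^J\sim N$ and $h\le h_J\lesssim h$. Counting points shows that a
ball of radius $sh_j$, $s\ge1$, meets $\cO(s^d)$ clusters of level $j$.

Let $\mathcal P_q$ be the space of polynomials of degree at most $q$,
and let $m_q$ be its dimension. We identify discrete measures with their
coefficient vectors. The scaling distributions of a cluster $\nu$ span a
space $V_\nu$ with
\[
\mathcal P_q|_\nu\subset V_\nu\subset V_{\nu'}\oplus V_{\nu''},\qquad
\dim V_\nu=\min\{m_q,|\nu|\},
\]
where $\nu',\nu''$ are the sons of $\nu$. For a leaf, the direct sum is
replaced by $\R^\nu$. The \emph{samplets} of $\nu$ are an orthonormal
basis of the orthogonal complement of $V_\nu$ in this sum. Together with
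an orthonormal basis of $V_X$, which we assign to the root, they form
the samplet basis. Each cluster carries $\cO(1)$ basis elements. We
write $\Q_j$ for the orthogonal projection onto the basis elements of
level $j$, and $\Q_{\ge j}:=\Q_j+\dots+\Q_J$.

\subsection{Matrix compression}
Two clusters are \emph{admissible} if
\[
\dist(\nu,\nu')\ge\eta\max\{\diam(\nu),\diam(\nu')\},
\]
and \emph{near} otherwise. Basis elements inherit these notions from
their clusters.

\begin{definition}
The \emph{S-format} $\cS_\eta$ is the space of matrices, indexed by the
samplet basis, that vanish at all admissible pairs. The representation
of a matrix ${\bm F}$ in the samplet basis is ${\bm F}^\Sigma$. Deleting
its admissible entries gives ${\bm F}^\eta\in\cS_\eta$.
\end{definition}

\subsection{Spectral localization}
The next lemma says that samplets of level $j$ correspond to eigenvalues
of size about $h_j^{2\tau}$. Let
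$\M_\xi:=\operatorname{diag}(e^{i\xi\cdot x_m})_m$, and let ${\bm\Pi}_\rho$
be the spectral projection of $\K_a$ for $[0,\rho^{2\tau}]$. We call
$\cT$ \emph{geometric} if the two sons of each cluster lie in opposite
closed half-spaces. This holds for the usual bisection of bounding
boxes. It is needed only for Theorem~\ref{thm:linear}.

\begin{lemma}\label{lem:local}
Let $q+1\ge\tau$ and $\xi\in\R^d$. Then
\begin{equation}\label{eq:jackson}
\|\K_a^{1/2}\M_\xi\Q_{\ge j}\|\lesssim h_j^\tau(1+|\xi|/a)^\tau.
\end{equation}
If $\cT$ is geometric and $a\le1/h_j$, then, for all $\rho>0$,
\begin{equation}\label{eq:bernstein}
\|{\bm\Pi}_\rho\M_\xi\Q_j\|\lesssim(\rho/h_j)^{1/4}(1+|\xi|/a)^\tau.
\end{equation}
\end{lemma}

\begin{proof}
Multiplication by $e^{i\xi\cdot x}$ increases $\|\cdot\|_{\tau,a}$ by at
most the factor $(1+|\xi|/a)^\tau$. By \eqref{eq:energy} and duality,
\eqref{eq:jackson} therefore follows from
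$\|\Q_{\ge j}Eg\|\lesssim h_j^\tau\|g\|_{H^\tau}$. For $j=0$, this is a
consequence of \eqref{eq:sobolev}. For $j\ge1$ and $\nu\in\cT_j$, let
$B_\nu$ be a ball of radius $\sim h_j$ that contains all $B_i$ with
$x_i\in\nu$. The Bramble--Hilbert lemma gives a polynomial $p$ of degree
less than $\tau$, hence at most $q$, with
$\|g-p\|_{L^2(B_\nu)}\lesssim h_j^\tau|g|_{H^\tau(B_\nu)}$. By
\eqref{eq:sobolev},
\[
N^{-1}\sum_{x\in\nu}|g(x)-p(x)|^2\lesssim h_j^{2\tau}|g|_{H^\tau(B_\nu)}^2.
\]
As $\Q_{\ge j}$ annihilates $p|_\nu$ and the balls $B_\nu$ have bounded
overlap, summation proves \eqref{eq:jackson}.

Estimate \eqref{eq:bernstein} is trivial for $\rho\gtrsim h_j$, and
${\bm\Pi}_\rho=0$ for $\rho^{2\tau}<\underline c$. So let
$h\lesssim\rho\le ch_j$ with a small constant $c$. In particular, $j<J$.
For $\nu\in\cT_{j+1}$, the union $U$ of the balls $B_i$, $x_i\in\nu$,
fills a fixed fraction of $B_\nu$. By the Remez inequality \cite{BG},
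the supremum of $p\in\mathcal P_q$ on a ball is bounded by a multiple of
its supremum on any subset of fixed relative measure. We apply this to
the part of $U$ where $|p|^2$ is at most twice its mean, and then use
Markov's inequality:
\[
\|p\|_{L^\infty(B_\nu)}^2\lesssim\frac1{|U|}\int_U|p|^2
\lesssim\frac1{|\nu|}\sum_{x\in\nu}|p(x)|^2
+\frac{h^2}{h_j^2}\|p\|_{L^\infty(B_\nu)}^2.
\]
The last term is absorbed if $c$ is small. It follows that
$\dim\mathcal P_q|_\nu=m_q$, and so $V_\nu=\mathcal P_q|_\nu$.

A unit vector $u=\Q_ju$ thus equals a polynomial $p_\nu$ on each
$\nu\in\cT_{j+1}$, and $\sum_\nu h_j^d\|p_\nu\|_{L^\infty(B_\nu)}^2\lesssim1$.
Set $w=(\rho h_j)^{1/2}$. Choose a cutoff function $\chi_\nu$, supported
in the interior of the convex hull of $\nu$, that equals $1$ at the
points of the hull with distance at least $w$ from its boundary and
satisfies $|\partial^\alpha\chi_\nu|\lesssim w^{-|\alpha|}$. These
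supports are disjoint and contain no sites of other clusters. At most
$\cO(Nwh_j^{d-1})$ sites of $\nu$ have $\chi_\nu\ne1$. Hence
$g=\sum_\nu\chi_\nu p_\nu$ satisfies
\[
\|u-Eg\|\lesssim(w/h_j)^{1/2},\qquad\|g\|_{\tau,a}\lesssim w^{-\tau}.
\]
The second bound follows by interpolation from the integer orders, since
$a\le1/w$. By \eqref{eq:energy}, we have
$\|{\bm\Pi}_\rho\M_\xi Eg\|\lesssim\rho^\tau\|e^{i\xi\cdot x}g\|_{\tau,a}$.
This proves \eqref{eq:bernstein}.
\end{proof}

\section{Samplet matrix algebra}\label{sec:algebra}
\subsection{Multiplication}\label{sec:mult}
Up to the last $\cO(1)$ levels, each cluster carries samplets, and these
are near the samplets of all its ancestors. The pattern therefore has
$\gtrsim N\log N$ entries, and the formatted product consists of
$\gtrsim N\log^2N$ scalar products of two entries. To beat the bound of
\cite{HMSS}, one must avoid forming these terms individually. We start
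with oblong dense products.

\begin{lemma}\label{lem:oblong}
A matrix product whose three dimensions are $n$, $n$ and $2^n$, in any
order, can be computed with $\cO(n2^ne^{2.9\sqrt{\log n}})$ additions,
subtractions and multiplications.
\end{lemma}

\begin{proof}
Let $p\ge2$, $M=p^{2p-1}$ and $R=(p+1)^{2p}\le e^2pM$. Let $x,y,z$ be
matrices of sizes $p\times p$, $p\times M$ and $M\times p$. Write the
long index as $(l,s)$ with $1\le l\le p$ and $s\in\{1,\dots,p\}^{2p-2}$.
For $\alpha,\beta\in\{1,\dots,p\}^p$, let $s_l$ be the tuple
$(\alpha,\beta)$ without $\alpha_l$ and $\beta_l$, and set
\[
X_l(\alpha,\beta)=x_{\alpha_l,\beta_l},\quad
Y_l(\alpha,\beta)=y_{\beta_l,(l,s_l)},\quad
Z_l(\alpha,\beta)=z_{(l,s_l),\alpha_l}.
\]
Extend these arrays to $\alpha,\beta\in\{0,\dots,p\}^p$ by the following
rules.
\begin{itemize}
\item $X_l$ depends only on $\alpha_l,\beta_l$ and vanishes if one of
them is $0$.
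\item $Y_l$ is independent of $\alpha_l$, vanishes if $\alpha_k=0$ for
some $k\ne l$, and has sum zero in each of the variables
$\beta_1,\dots,\beta_p$.
\item $Z_l$ is independent of $\beta_l$, vanishes if $\beta_k=0$ for
some $k\ne l$, and has sum zero in each of the variables
$\alpha_1,\dots,\alpha_p$.
\end{itemize}
Then
\begin{equation}\label{eq:aggregate}
\operatorname{tr}(xyz)=\sum_{\alpha,\beta\in\{0,\dots,p\}^p}
\Big(\sum_kX_k\Big)\Big(\sum_lY_l\Big)\Big(\sum_mZ_m\Big).
\end{equation}
Indeed, $X_kY_lZ_m$ has sum zero in $\alpha_l$ if $k\ne l$, and in
$\beta_m$ if $k\ne m$. The term $X_lY_lZ_l$ vanishes as soon as one
coordinate is $0$, and the remaining terms add up to the trace.

Each of the three linear maps $x\mapsto\sum X_k$, $y\mapsto\sum Y_l$ and
$z\mapsto\sum Z_m$ has at most $R$ inputs, has $R$ outputs, and takes
$\cO(pR)$ operations. For instance, each $Y_l$ is an array of size
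$R/(p+1)$ that is completed in $p$ sweeps, and adding up the $Y_l$ takes
$pR$ operations. Reversing the data flow gives the same bound for the
transposed maps. Applied factor by factor, the $t$-th Kronecker powers
of all these maps take $\cO(tpR^t)$ operations.

The $t$-th tensor power of \eqref{eq:aggregate} represents the trace for
the dimensions $p^t,p^t,M^t$. The product of two of the matrices is the
gradient of the trace with respect to the third. We obtain it by
applying two of the maps, multiplying entrywise, and applying the
transpose of the third map. For each order of the dimensions, this costs
$\cO(tpe^{2t}p^tM^t)$.

For large $n$, choose $t=\lceil\sqrt{(\log n)/2}\,\rceil$ and
$p=\lceil n^{1/t}\rceil$. Then $n\le p^t\lesssim n$ and $M^t\le2^n$,
while $tpe^{2t}\lesssim te^{2\sqrt{2\log n}}\lesssim e^{2.9\sqrt{\log n}}$.
It remains to pad with zeros and to cut the long dimension into pieces
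of length $M^t$.
\end{proof}

\begin{theorem}\label{thm:product}
Let $\eta>0$ be fixed and let ${\bm A},{\bm B}\in\cS_\eta$ be arbitrary.
All entries of ${\bm A}{\bm B}$ on the compression pattern can be
computed exactly with
\[
\cO\big(N\log N\,e^{3\sqrt{\log\log N}}\big)
\]
additions, subtractions and multiplications.
\end{theorem}

\begin{proof}
We use two properties of the pattern. First, if $\nu$ is near $\nu'$,
then so is every ancestor of $\nu$. Second, by \eqref{eq:tree}, a
cluster of level $j$ is near $\cO(1)$ clusters on each level $j'\le j$.

Call $J-j$ the \emph{height} of a cluster or basis element of level $j$.
A \emph{triangle} is a triple $(\sigma,\sigma',\sigma'')$ of pairwise
near basis elements. Our task is to add
$a_{\sigma,\sigma'}b_{\sigma',\sigma''}$ to the entry
$(\sigma,\sigma'')$ of the result for every triangle. Let
$\ell_1\le\ell_2\le\ell_3$ be the sorted heights of a triangle. We call
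it \emph{split} if $\ell_1<H\le\ell_2<2H$ for some
$H\in\{1,2,4,\dots\}$. This $H$ is then unique.

A triangle that is not split has $\ell_2\le2\ell_1$. By the second
property, the number of such triangles is at most a multiple of
\[
\sum_{\ell_1=0}^J2^{J-\ell_1}(\ell_1+1)(J+1)\lesssim N\log N.
\]
We treat them one by one.

The lowest element of a split triangle belongs to a proper descendant of
a unique cluster $\nu$ of height $H$. By the first property, the other
two elements are near $\nu$. Let $I_\nu$ be the set of basis elements of
all proper descendants of $\nu$. Let $I_\nu'$ and $I_\nu''$ be the sets
of basis elements near $\nu$ with heights in $[H,2H)$ and $[2H,J]$,
respectively. Then
\[
|I_\nu|\lesssim2^H,\qquad|I_\nu'|\lesssim H,\qquad|I_\nu''|\lesssim J.
\]
The split triangles associated with $\nu$ are exactly the triangles in
the nine disjoint sets that arise from $I_\nu\times I_\nu'\times I_\nu'$
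and $I_\nu\times I_\nu'\times I_\nu''$ by permuting the factors.

For each such set $I_1\times I_2\times I_3$, we compute the dense product
${\bm A}|_{I_1\times I_2}{\bm B}|_{I_2\times I_3}$ and add its entries on
the pattern to the result. A triple that is not a triangle either
contributes zero or lands outside the pattern. So the result is exact.

Each dense product decomposes into $\cO(J/H)$ products with dimensions
$H$, $H$ and $2^H$. There are $2^{J-H}$ clusters of height $H$. By
Lemma~\ref{lem:oblong}, the total cost is at most a multiple of
\[
\sum_{H=2^i\le J}2^{J-H}\,\frac JH\,H2^He^{2.9\sqrt{\log H}}
\lesssim NJ(1+\log J)e^{2.9\sqrt{\log J}}.
\]
Since $J\le\log_2N$, the claim follows.
\end{proof}

\subsection{Inversion and matrix functions}
Fix an angle $0<\vartheta<\pi/2$. With the numbers from
\eqref{eq:spectrum}, let
\[
\cD:=\{z\in\mathbb C:\underline c\le|z|\le\overline c,\ |\arg z|\le\vartheta\}.
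\]
Throughout, $f$ is holomorphic in a neighborhood of $\cD$, and
$\|f\|_\cD:=\max_\cD|f|$. We first show that $f(\K_a)$ depends only
weakly on $a$ and on modulations when it is tested with an oscillating
vector.

\begin{lemma}\label{lem:derivative}
Let $\|f\|_\cD\le1$, $\|u\|,\|v\|\le1$ and $\|\K_a^{1/2}u\|\le s^\tau$.
Then
\[
|\langle\partial_af(\K_a)v,u\rangle|\lesssim s,\qquad
|\langle(\ad^2f(\K_a))v,u\rangle|\lesssim s/a.
\]
\end{lemma}

\begin{proof}
Let $z\in\partial\cD$ and ${\bm R}=(z\I-\K_a)^{-1}$, and write
$|z|=\rho^{2\tau}$, so that $\rho\gtrsim h$. By \eqref{eq:spectrum},
each eigenvalue $t$ of $\K_a$ satisfies $|z-t|\gtrsim|z|+t$. Hence
\[
\|{\bm R}\|\lesssim\rho^{-2\tau},\qquad
\|\K_a^{1/2}{\bm R}\|\lesssim\rho^{-\tau},\qquad\|\K_a{\bm R}\|\lesssim1.
\]
Set $\lambda=E'{\bm R}v$ and $\lambda'=E'{\bm R}^*u$.
Proposition~\ref{prop:boundary} bounds both of them in the norm
$\|\cdot\|_{-\tau-1,a}$ by a multiple of $(\rho/a)^{1/2}\rho^{-\tau}$.
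For $\lambda'$, we may instead let $\K_a^{1/2}$ act on $u$ first, which
gains the factor $(s/\rho)^\tau$. Therefore
\[
P:=\|\lambda\|_{-\tau-1,a}\|\lambda'\|_{-\tau-1,a}
\lesssim\frac{\rho}{a|z|}\min\{1,(s/\rho)^\tau\}.
\]
Both $\partial_a$ and $\ad$ obey the product rule, and
$\ad^k\K_a=E(\ad^k\cK_a)E'$. Since $\ad\cK_a$ is self-adjoint, we get
\begin{align*}
\langle(\partial_a{\bm R})v,u\rangle&=((\partial_a\cK_a)\lambda,\lambda'),\\
\langle(\ad^2{\bm R})v,u\rangle&=((\ad^2\cK_a)\lambda,\lambda')
+2\langle{\bm R}E(\ad\cK_a)\lambda,E(\ad\cK_a)\lambda'\rangle.
\end{align*}
From \eqref{eq:energy} and $\|\K_a{\bm R}\|\lesssim1$, we have
$|\langle{\bm R}Eg,Eg'\rangle|\lesssim\|g\|_{\tau,a}\|g'\|_{\tau,a}$. By
\eqref{eq:family}, the first line is thus $\cO(aP)$ and the second is
$\cO(P)$. We insert this into
$f(\K_a)=\frac1{2\pi i}\int_{\partial\cD}f(z){\bm R}\,dz$ and observe that
\[
\int_{\partial\cD}\rho\min\{1,(s/\rho)^\tau\}\frac{|dz|}{|z|}
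\lesssim s+\int_0^\infty\min\{1,(s/\rho)^\tau\}\,d\rho\lesssim s.
\]
The two terms account for the arcs and the rays, and we have used
$\tau>1$.
\end{proof}

\begin{theorem}\label{thm:function}
Let $\kappa$ be elliptic and $q+1\ge\tau$. For every $f$ and every
$\eta\ge1$, there is ${\bm B}\in\cS_\eta$ with
\begin{equation}\label{eq:main}
\|f(\K)^\Sigma-{\bm B}\|\le C\eta^{-1}\|f\|_\cD,
\end{equation}
where $C$ is independent of $N$, $\eta$ and $f$.
\end{theorem}

\begin{proof}
Let $\|f\|_\cD=1$. For $0\le k\le J$, set
\[
r_k:=\eta\min_{\nu\in\cT_k}\diam(\nu)\sim\eta h_k,\qquad
a_k:=\max\{1,1/r_k\}.
\]
For bounded $\eta$, the choice ${\bm B}=0$ works. So we may assume that
$\eta$ is large, and then $a_k\le1/h_k\le1/h$.

Fix a real, even, smooth function $\Theta$ with support in the open unit
ball and $\Theta(0)=1$. Write $\Theta(x)=\int w(\xi)e^{i\xi\cdot x}d\xi$
with an even Schwartz function $w$ of integral $1$. With $a=a_k$, $r=r_k$
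and ${\bm F}=f(\K_a)$, define the tapered matrix
\begin{equation}\label{eq:taper}
{\bm G}_k:=\Big[\Theta\Big(\frac{x_i-x_m}r\Big)F_{i,m}\Big]_{i,m}
=\int_{\R^d}w(\xi)\M_{\xi/r}{\bm F}\M_{-\xi/r}\,d\xi.
\end{equation}

Lemma~\ref{lem:derivative} and \eqref{eq:jackson} give
$\|\Q_j\partial_bf(\K_b)\|\lesssim h_j$ for $1\le b\le a$. Hence
\[
\|\Q_j(f(\K)-{\bm F})\|\lesssim(a-1)h_j\le h_j/r.
\]
Next, ${\bm F}(t):=\M_{te}{\bm F}\M_{-te}$ has the second derivative
$\M_{te}(\ad^2{\bm F})\M_{-te}$. The same two estimates, applied to
vectors of the form $\M_{-te}\Q_ju$, show that
$\|\Q_j{\bm F}''(t)\|\lesssim h_j(1+|t|/a)/a$. For $te=\xi/r$, and since
$ar\ge1$, this implies
\[
\|\Q_j({\bm F}(t)+{\bm F}(-t)-2{\bm F})\|\lesssim|\xi|^2(1+|\xi|)\,h_j/r.
\]
Integration against $w/2$ yields
$\|\Q_j({\bm G}_k-{\bm F})\|\lesssim h_j/r$. Altogether,
\begin{equation}\label{eq:block}
\|\Q_j(f(\K)-{\bm G}_k)\|\lesssim\eta^{-1}2^{-(j-k)/d}\qquad(j\ge k).
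\end{equation}

Now let
\begin{equation}\label{eq:B}
{\bm B}:=\Big(\sum_{j,j'=0}^J\Q_j{\bm G}_{\min\{j,j'\}}\Q_{j'}\Big)^\Sigma.
\end{equation}
Admissible clusters on the levels $j$ and $j'$ have distance at least
$r_{\min\{j,j'\}}$. Thus ${\bm B}\in\cS_\eta$. The matrices $f(\K)$ and
${\bm G}_k$ equal their transposes. By \eqref{eq:block}, the block
$(j,j')$ of $f(\K)^\Sigma-{\bm B}$ therefore has norm
$\cO(\eta^{-1}2^{-|j-j'|/d})$. Schur's test completes the proof.
\end{proof}

The theorem applies, for example, to $\K(\K+\mu\I)^{-1}$ and
$\exp(-t\K)$, uniformly in $\mu,t\ge0$. For powers, it gives relative
error bounds. In the Frobenius norm, which is the error measure of
\cite{HMSS}, these hold for plain truncation.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:function}, let $\alpha\in\R$,
$\mu\ge0$ and ${\bm F}=(\K+\mu\I)^\alpha$. With a constant $C$ that is
independent of $N$, $\eta$ and $\mu$, we have
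\[
\min_{{\bm B}\in\cS_\eta}\|{\bm F}^\Sigma-{\bm B}\|\le\frac C\eta\|{\bm F}\|
\qquad\text{and, if }\alpha<0,\qquad
\|{\bm F}^\Sigma-{\bm F}^\eta\|_F\le\frac C\eta\|{\bm F}\|_F.
\]
\end{corollary}

\begin{proof}
On $\cD$, we have $|z+\mu|\sim|z|+\mu$. Testing \eqref{eq:energy} with a
fixed function that equals $1$ on $\Omega$ shows $\|\K\|\gtrsim1$. This
settles the case $\alpha\ge0$. Next, choose $j=J-\cO(1)$ such that
$\Q_{\ge j}$ has rank at least $N/2$. By \eqref{eq:jackson}, at least
$N/2$ eigenvalues of $\K$ are $\cO(\underline c)$. For $\alpha<0$, it
follows that
\[
\|(z+\mu)^\alpha\|_\cD\sim(\underline c+\mu)^\alpha\sim\|{\bm F}\|
\sim N^{-1/2}\|{\bm F}\|_F.
\]
Finally, every ${\bm B}\in\cS_\eta$ satisfies
$\|{\bm F}^\Sigma-{\bm F}^\eta\|_F\le\|{\bm F}^\Sigma-{\bm B}\|_F
\le\sqrt N\|{\bm F}^\Sigma-{\bm B}\|$.
\end{proof}

\subsection{Algorithmic aspects}
On level $k$, the proof above uses a kernel whose correlation length is
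$\cO(\eta h_k)$. Moreover, a samplet of level $k$ hardly sees the scales
far below $h_k$. Each column of \eqref{eq:B} can therefore be
approximated by a local computation whose size does not depend on $N$.
We take the cluster tree and the samplet basis as given. Evaluations of
$\kappa_1$, $f$ and elementary functions count as one operation each.

\begin{theorem}\label{thm:linear}
Let $\kappa$ be a Mat\'ern kernel, let $q+1\ge\tau$, and let $\cT$ be
geometric. There is $\gamma=\gamma(d,\tau)$ such that a matrix
${\bm B}\in\cS_\eta$ satisfying \eqref{eq:main}, with a possibly larger
$C$, can be computed with $\cO(\eta^\gamma N)$ operations.
\end{theorem}

\begin{proof}
Again, let $\|f\|_\cD=1$ and let $\eta$ be large. Fix a level $k$ and
write $a=a_k$ and $r=r_k$. Note that $h_k\le1/a\le r\lesssim\eta h_k$.

\emph{Replacing $f$ by a polynomial.} Set $\rho=\eta^{-8}h_k$,
$t_0=\max\{\rho^{2\tau},2\underline c\}$ and
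$t_1=\overline ca^{-2\tau}/2$. Then $1\le t_1/t_0\lesssim\eta^{18\tau}$.
Extend $f|_{[t_0,t_1]}$ by constants to a continuous function on
$[-2t_1,2t_1]$. By Cauchy's estimate, its Lipschitz constant is
$\cO(1/t_0)$. Its Chebyshev interpolant $p$ of degree
$n\sim\eta^{18\tau+3}$ thus has error $\cO(\eta^{-2})$. By
\eqref{eq:spectrum}, we have $|f-p|\lesssim1$ on the spectrum of $\K_a$,
and $|f-p|\lesssim\eta^{-2}$ on its part above $\rho^{2\tau}$. Hence
\eqref{eq:bernstein} gives
\begin{equation}\label{eq:poly}
\|(f(\K_a)-p(\K_a))\M_{-\xi/r}\Q_k\|\lesssim\eta^{-2}(1+|\xi|)^\tau.
\end{equation}

\emph{Merging sites.} Let $s=\lceil C_0\log\eta\rceil$ and
$l=\min\{k+s,J+1\}$, where level $J+1$ consists of the single sites.
Pick one site in each cluster of level $l$, and let $\tilde x_i$ be the
one picked in the cluster of $x_i$. Let $\tilde\K$ have the entries
$N^{-1}\kappa_a(\tilde x_i-\tilde x_m)$ if
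$|\tilde x_i-\tilde x_m|\le s/a$, and zero otherwise. The function
$\kappa_1$ is H\"older continuous with some exponent $\beta>0$, and
$\kappa_1(x)\lesssim e^{-3|x|/4}$. Estimating row sums, we find
\[
\|\K_a-\tilde\K\|\lesssim t_1\big(s^d2^{-\beta s/d}+e^{-s/2}\big).
\]
The first term is absent if $l=J+1$. The three-term recurrence shows
that the Chebyshev polynomials satisfy
$\|T_m({\bm A})-T_m({\bm A}')\|\lesssim m^2\|{\bm A}-{\bm A}'\|$ for real
symmetric contractions. The Chebyshev coefficients of $p$ are bounded.
For sufficiently large $C_0=C_0(d,\tau)$, we thus have
$\|\tilde\K\|\le2t_1$ and
\[
\|p(\K_a)-p(\tilde\K)\|\lesssim n^3\|\K_a-\tilde\K\|/t_1\lesssim\eta^{-2},
\qquad|x_i-\tilde x_i|\lesssim\eta^{-2}r.
\]
Define $\tilde{\bm G}_k$ by \eqref{eq:taper}, with $p(\tilde\K)$ in place
of ${\bm F}$ and $\tilde x_i$ in place of $x_i$. The latter replacement
changes $\M_{\pm\xi/r}$ by $\cO(\eta^{-2}|\xi|)$. Together with
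\eqref{eq:poly}, we obtain
\begin{equation}\label{eq:Gtilde}
\|({\bm G}_k-\tilde{\bm G}_k)\Q_k\|\lesssim\eta^{-2}.
\end{equation}

\emph{The error.} The output is \eqref{eq:B} with $\tilde{\bm G}_k$ in
place of ${\bm G}_k$. The matrix $\tilde{\bm G}_k-p(0)\I$ is constant on
products of clusters of level $l$. Hence $\Q_j\tilde{\bm G}_k\Q_k=0$ for
$j\ge l$. A cluster of level $j<l$ contains $\tilde x_i$ together with
$x_i$, so the output lies in $\cS_\eta$.

To bound the blocks with $j\ge l$, apply Lemma~\ref{lem:local} with $a=1$
and $\rho'=(h_jh_k)^{1/2}$:
\[
\|\Q_jf(\K)\Q_k\|\le\|\Q_j(\I-{\bm\Pi}_{\rho'})\|+\|{\bm\Pi}_{\rho'}\Q_k\|
\lesssim\Big(\frac{h_j}{\rho'}\Big)^\tau+\Big(\frac{\rho'}{h_k}\Big)^{1/4}
\lesssim2^{-\frac{j-k}{8d}}.
\]
By \eqref{eq:block}, the same bound holds for $\Q_j{\bm G}_k\Q_k$. In view
of \eqref{eq:Gtilde} and Schur's test, the output differs from
\eqref{eq:B} by at most a multiple of
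\[
s\eta^{-2}+\sum_{m\ge0}\min\{\eta^{-2},2^{-m/(8d)}\}
\lesssim\eta^{-2}\log\eta\le\eta^{-1}.
\]

\emph{The cost.} By symmetry, it suffices to compute
$\Q_j\tilde{\bm G}_k\sigma$ for each basis element $\sigma$ of level $k$
and for $k\le j<l$. This involves only the clusters of level $l$ within
distance $\cO(ns/a)$ of $\sigma$. There are $\eta^{\cO(1)}$ of them, and
the neighbor lists of all levels are obtained by descending the tree. We
need their cardinalities, the picked sites, and the sums over these
clusters of the basis elements of the levels $k,\dots,l-1$. These sums
follow from the two-scale relations and the zeroth moments of the
scaling distributions, which the samplet construction provides. So each
$\sigma$ requires $\eta^{\cO(1)}$ operations, and there are $N$ basis
elements in total.
\end{proof}

\subsection{Optimality of the rate}
We finally show that $\eta^{-1}$ cannot be replaced by a faster rate.

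\begin{theorem}\label{thm:sharp}
Let $d\ge2$, let $\kappa$ be any Mat\'ern kernel, and let $q\ge0$. Let
$X$ be the midpoint grid of width $h=2^{-L}$ in $\Omega=(0,1)^d$,
clustered by cyclic bisection. There is $c>0$ such that, for all
$\eta\ge1$,
\[
\liminf_{L\to\infty}\ \min_{{\bm B}\in\cS_\eta}
\frac{\|(\K^{-1})^\Sigma-{\bm B}\|}{\|\K^{-1}\|}\ge\frac c\eta.
\]
\end{theorem}

\begin{proof}
We write the proof for $\cK=\Lambda_1^{-2\tau}$; another correlation
length only changes constants.

\emph{Passage to a half-space.} By \eqref{eq:family},
\eqref{eq:spectrum} and Proposition~\ref{prop:boundary} with $\rho=h$,
\[
|\langle(\partial_a\K_a^{-1})v,v\rangle|
\lesssim a\|E'\K_a^{-1}v\|_{-\tau-1,a}^2\lesssim h^{1-2\tau}\|v\|^2.
\]
For $h\le\varepsilon\le1$, this gives
\begin{equation}\label{eq:eps}
h^{2\tau}\|\K^{-1}-\K_{\varepsilon/h}^{-1}\|\lesssim\varepsilon.
\end{equation}
Index the sites by
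$\{-2^{L-1},\dots,2^{L-1}-1\}^{d-1}\times\{0,\dots,2^L-1\}$. Then
$h^{-2\tau}\K_{\varepsilon/h}$ is a finite section of the operator
$T_\varepsilon=[\kappa_\varepsilon(m-m')]$ on
$\ell^2(\mathbb Z^{d-1}\times\mathbb N_0)$. Its symbol
\[
p_\varepsilon(y,s)=\sum_{m\in\mathbb Z^d}
\big(\varepsilon^2+|(y,s)+2\pi m|^2\big)^{-\tau},\qquad
(y,s)\in[-\pi,\pi]^{d-1}\times[-\pi,\pi],
\]
is smooth and positive. By C\'ea's lemma, for fixed $\varepsilon$ and
finitely supported $u,v$,
\begin{equation}\label{eq:section}
h^{2\tau}u^\intercal\K_{\varepsilon/h}^{-1}v\to u^\intercal T_\varepsilon^{-1}v
\qquad(L\to\infty).
\end{equation}

\emph{A kink in the tangential symbol.} The Fourier transform in the
first $d-1$ variables turns $T_\varepsilon$ into the Toeplitz operators
on $\ell^2(\mathbb N_0)$ with the even symbols $p_\varepsilon(y,\cdot)$.
Write $-\log p_\varepsilon(y,s)=\sum_kc_ke^{iks}$ and
$b(z)=\exp(c_0/2+\sum_{k\ge1}c_kz^k)$. Then $p_\varepsilon=|b|^{-2}$ on
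the unit circle. By this Wiener--Hopf factorization, the inverse
Toeplitz operator is $T(b)T(b)^\intercal$. Here $T(b)$ is the lower
triangular Toeplitz matrix of the Taylor coefficients of $b$.

Let $t=(\varepsilon^2+|y|^2)^{1/2}$. The terms of $p_\varepsilon$ with
$m\ne0$ add up to a smooth, positive function that is even in
$(\varepsilon,y)$. Since also $(t^2+s^2)^\tau=|s|^{2\tau}+\cO(t^2)$, we
have, uniformly in $s$,
\[
-\log p_\varepsilon(y,s)=-\log p_0(0,s)+\tau\log(1+t^2/s^2)+\cO(t^2).
\]
Now $\int_\R\log(1+t^2/s^2)\,ds=2\pi t$ and $\log(1+t^2/s^2)\le t^2/s^2$.
It follows that $c_k=c_k^0+\tau t+\cO(t^2)$ for each fixed $k$, where the
superscript $0$ refers to $t=0$. Coefficientwise, therefore,
\[
b(z)=b^0(z)\big(1+\tau t(\tfrac12+z+z^2+\cdots)\big)+\cO(t^2).
\]
The matrix $T(\frac12+z+z^2+\cdots)$ and its transpose add up to the
matrix of ones. For a fixed, finitely supported, real sequence $g$, we
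conclude that
\[
\psi_\varepsilon(y):=\|T(b)^\intercal g\|_{\ell^2}^2
=\|T(b^0)^\intercal g\|_{\ell^2}^2+\tau t\Big(\sum_kg_k\beta_k\Big)^2+\cO(t^2),
\]
where $\sum_k\beta_kz^k=b^0(z)/(1-z)$.

This last function is outer, and its boundary modulus
$p_0(0,s)^{-1/2}/|1-e^{is}|\lesssim|s|^{\tau-1}$ is bounded. Thus
$\beta\in\ell^2$. As $\beta_0\ne0$, the sequence $\beta$ is not a
polynomial in $k$. So one of its differences of order $q+1$ is nonzero.
Let $g$ be the coefficient vector of this difference. Then $g$
annihilates all polynomials of degree at most $q$, and
\begin{equation}\label{eq:kink}
\psi_\varepsilon(y)=\gamma_0+\gamma_1|y|+\cO(\varepsilon+|y|^2)
\quad\text{with }\gamma_1>0.
\end{equation}

\emph{Test vectors.} Fix a nonzero, nonnegative
$\varphi\in C_0^\infty((0,1)^{d-1})$. For $n\in\mathbb N$, let
$u(m',m_d)=n^{-(d-1)/2}\varphi(m'/n)g_{m_d}$, and let $v$ be the
translate of $u$ by $2n$ in the first coordinate. Both vectors have
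bounded $\ell^2$-norm. By Poisson summation, the tangential factor of
$u$ has the Fourier series $n^{(d-1)/2}\hat\varphi(ny)$ on
$[-\pi,\pi]^{d-1}$, up to an error that is smaller than every power of
$1/n$. The constant $\gamma_0$ does not contribute to
$u^\intercal T_\varepsilon^{-1}v$, because the tangential supports are
disjoint. So \eqref{eq:kink} yields
\[
u^\intercal T_\varepsilon^{-1}v
=\frac{\gamma_1}n\big((-\Delta)^{1/2}\varphi,\varphi(\cdot-2e_1)\big)_{L^2(\R^{d-1})}
+\cO(\varepsilon+n^{-2}).
\]
The pairing is nonzero, since the kernel of $(-\Delta)^{1/2}$ is
strictly negative off the diagonal. We combine this with \eqref{eq:eps}
and \eqref{eq:section} and let $\varepsilon\to0$. For all sufficiently
large $n$, we obtain
\begin{equation}\label{eq:lower}
\liminf_{L\to\infty}h^{2\tau}|u^\intercal\K^{-1}v|\gtrsim1/n.
\end{equation}

Consider the level whose clusters are cubes with $2^i$ sites per edge.
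Here $i$ is fixed and so large that this level exists and that $g$ is
supported in $\{0,\dots,2^i-1\}$. In particular, $2^i>q$. On these
cubes, $V_\nu=\mathcal P_q|_\nu$, and $u$ and $v$ are orthogonal to
$V_\nu$. Hence $u$ is a combination of samplets whose clusters have
diameter $\cO(h)$ and lie within distance $\cO(h)$ of its support. The
same holds for $v$. The two supports are at least $nh$ apart. For
$n=\lceil C\eta\rceil$ with large $C$, every samplet occurring in $u$ is
thus admissible with every samplet occurring in $v$. So the bilinear
form of any ${\bm B}\in\cS_\eta$ vanishes at the samplet coordinates of
$u$ and $v$. The claim follows from \eqref{eq:lower} and
$\|\K^{-1}\|\lesssim h^{-2\tau}$.
\end{proof}

\begin{remark}
By \eqref{eq:lower}, the entries of $h^{2\tau}\K^{-1}$ do not decay
exponentially in $|x_i-x_m|/h$ along the boundary, even for integer
$\tau$. Exponential decay estimates such as the one recalled in
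\cite[Corollary 3.1]{HKM} therefore cannot hold for all pairs of sites
in a bounded domain.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The exact S-formatted product costs only a factor $(\log N)^{o(1)}$ more
than writing down its result. Holomorphic functions of elliptic kernel
matrices are compressible at the sharp rate $\eta^{-1}$, uniformly in
the number of sites and without regularization. For Mat\'ern kernels,
they can be approximated to any fixed accuracy in linear cost.

Some limitations remain. We have not decided whether $\cO(N\log N)$
operations suffice for the exact product. In the spectral norm, our
estimate concerns the tapered matrix \eqref{eq:B}, while plain
truncation is covered only in the Frobenius norm. The error is normwise,
so it does not by itself yield a preconditioner for an ill-conditioned
matrix. Finally, the cost bounds are asymptotic and refer to exact
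arithmetic. The exponent $\gamma$ in Theorem~\ref{thm:linear} is large,
and we have not tested the algorithms numerically.

\appendix
\section{Pseudodifferential operators}\label{sec:pdo}
\subsection{Symbols and calculus}
Let $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The class $S^m$ consists
of the symbols with
$|\partial_x^\alpha\partial_\zeta^\beta\sigma(x,\zeta)|\le
C_{\alpha,\beta}\langle\zeta\rangle^{m-|\beta|}$ on $\R^d\times\R^d$, and
$OPS^m$ is the corresponding class of operators. We use the following
facts from \cite[Section 18.1]{Hor}, which hold uniformly on bounded
sets of symbols. An operator in $OPS^m$ maps $H^s$ to $H^{s-m}$. Orders
add under composition. The commutator with $x_i$ or with a function in
$C_0^\infty$ lowers the order by one, and the commutator with
$\partial_i$ preserves it.

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Choose a smooth function $0\le\chi\le1$ that equals $1$ on $[0,1/2]$ and
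$0$ on $[1,\infty)$. Let $\chi_a$ be the Fourier multiplier
$\chi(\langle\zeta\rangle/a)$, let $\psi_a=1-\chi_a$, and set
\[
\cK_a:=\psi_a\cK\psi_a+a^{-2\tau}\chi_a^2.
\]
Then $\cK_1=\cK$. Ellipticity and $\psi_a^2+\chi_a^2\ge1/2$ give
$(\cK_av,v)\gtrsim\|v\|_{-\tau,a}^2$, that is, $\cC_a\gtrsim I$.

On a multiplier, $\ad$ acts as $-e\cdot\nabla_\zeta$. The second summand
is supported where $a^2+|\zeta|^2\sim a^2$, and its derivatives of order
$k$ in $(a,\zeta)$ are $\cO(a^{-2\tau-k})$. So it satisfies all the
asserted upper bounds.

On the support of $\psi_a$, we have
$a^2+|\zeta|^2\sim\langle\zeta\rangle^2$, and the derivatives of
$\psi_a$ are supported where $\langle\zeta\rangle\sim a$. Hence
$\Lambda_a^s\ad^k\psi_a$ is bounded in $OPS^{s-k}$, and
$a^{-1}\Lambda_a^s\partial_a\psi_a$ is bounded in $OPS^{s-2}$. Moreover,
$\ad^k\cK\in OPS^{-2\tau-k}$. By the product rule, the first summand
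contributes bounded families in $OPS^0$ to $\cC_a$ and to the operators
\eqref{eq:family}.
\end{proof}

\subsection{Regularity at the boundary}
We need two further known results on bounded Lipschitz domains. The
sampling inequality of \cite{ALT} gives
\begin{equation}\label{eq:sampling}
\|\phi\|_{L^2(\Omega)}\lesssim\|E\phi\|+h^\tau\|\phi\|_{H^\tau(\R^d)}
\end{equation}
for small $h$; for $h\gtrsim1$, this is trivial. Stein's operator
\cite[Chapter VI]{Stein} extends $H^m(\Omega)$ boundedly to $H^m(\R^d)$
for all integers $m\ge0$ simultaneously. By interpolation, the extension
$\tilde\phi$ of $\phi|_\Omega$ satisfies
\begin{equation}\label{eq:stein}
\|\tilde\phi\|_{L^2}\lesssim\|\phi\|_{L^2(\Omega)},\qquad
\|\tilde\phi\|_{\tau,a}\lesssim\|\phi\|_{\tau,a}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:boundary}]
Write $\Lambda=\Lambda_a$, $\cC=\cC_a$ and
$\mathcal L=\cC^{-1/2}\Lambda^\tau$, so that
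$\mathcal L^*\mathcal L=\cK_a^{-1}$. Let $\mathcal H$ be $H^\tau(\R^d)$
with the inner product $(\mathcal Lg,\mathcal Lg')$. Let $\mathcal N$ be
the closed subspace of functions that vanish on $\Omega$.

\emph{Local translations.} Since $\Omega$ is Lipschitz, there are
$0<t_0\le1$ and a finite smooth partition of unity on $\R^d$ with the
following properties. Each member $\omega$ takes values in $[0,1]$, and
$\omega$ or $1-\omega$ has compact support. For each $\omega$, there is
a basis $e_1,\dots,e_d$ of unit vectors such that
$(\Omega\cap\operatorname{supp}\omega)+y\subset\Omega$ whenever $y=te_i$
with $0<t\le t_0$. For such $y$, set $T_yg=g(\cdot+y)$ and
$Z=\omega(T_y-I)$. Then $Z\mathcal N\subset\mathcal N$.

We claim that, in the operator norm on $L^2$,
\begin{equation}\label{eq:commutator}
[\cC^{-1/2},Z]=\cO(t),\qquad\mathcal LZ\mathcal L^{-1}=Z+\cO(t).
\end{equation}
Indeed, $[\cC,Z]=[\cC,\omega](T_y-I)+\omega[\cC,T_y]$ is $\cO(t)$,
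because $[\cC,\omega]\in OPS^{-1}$ and $[\cC,\partial_i]\in OPS^0$.
Cauchy's formula transfers this bound to $\cC^{-1/2}$. With $1$ in place
of $\omega$, the same argument shows that $\cC^{-1/2}$ is uniformly
bounded on $H^1$. Furthermore,
\[
\Lambda^\tau Z\Lambda^{-\tau}-Z
=\big([\Lambda^\tau,\omega]\Lambda^{1-\tau}\big)\big(\Lambda^{-1}(T_y-I)\big).
\]
The second factor has norm at most $t$. In the first, we may assume that
$\omega$ has compact support. Its kernel in Fourier space is then
bounded by a multiple of
$|\hat\omega(\zeta-\zeta')|(1+|\zeta-\zeta'|)^\tau$, uniformly in
$a\ge1$. So this factor is bounded, and \eqref{eq:commutator} follows.

\emph{Half a derivative.} Let $\|g\|_{\tau+1,a}=1$, and let $w$ be the
$\mathcal H$-orthogonal projection of $g$ onto $\mathcal N$. The
functions $G=\mathcal Lg$ and $W=\mathcal Lw$ satisfy
\[
\|W\|_{L^2}\le\|G\|_{L^2}\lesssim1/a,\qquad\|G\|_{H^1}\lesssim1.
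\]
As $Zw\in\mathcal N$, we have $\langle g-w,Zw\rangle_{\mathcal H}=0$. By
\eqref{eq:commutator}, this implies
\[
(W,ZW)=\big((T_{-y}-I)(\omega G),W\big)+\cO(t/a^2)=\cO(t/a).
\]
By convexity,
\[
\|W+ZW\|_{L^2}^2\le\int(1-\omega)|W|^2+\omega|T_yW|^2\le(1+Ct)\|W\|_{L^2}^2.
\]
Expanding the left-hand side gives $\|ZW\|_{L^2}^2\lesssim t/a$. Also
$\|ZG\|_{L^2}^2\lesssim\min\{t,1/a\}^2\le t/a$. Hence, again by
\eqref{eq:commutator}, the function $U:=\cC^{-1/2}(G-W)$ satisfies
\[
\|U\|_{L^2}\lesssim1/a,\qquad\|(T_y-I)(\omega U)\|_{L^2}^2\lesssim t/a.
\]

Let $b_k=2^ka$. Let $\Delta_0$ be the Fourier projection onto
$\{|\zeta|<b_1\}$, and let $\Delta_k$, $k\ge1$, be the one onto
$\{b_k\le|\zeta|<b_{k+1}\}$. For $|\zeta|\ge b_k$, the mean of
$\sum_m|e^{ite_m\cdot\zeta}-1|^2$ over $0<t<t_0/b_k$ is bounded from
below. We average the last estimate accordingly, use Plancherel's
theorem, and sum over the partition of unity. This gives
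\begin{equation}\label{eq:besov}
\|\Delta_kU\|_{L^2}\lesssim(ab_k)^{-1/2}\qquad(k\ge0),
\end{equation}
where the case $k=0$ follows from the bound on $\|U\|_{L^2}$.

\emph{Duality.} Let $\phi=\cK_aE'u$ and
$M=\|\K_a^{1/2}u\|+\rho^{-\tau}\|\K_au\|$. Then
$\|\phi\|_{\mathcal H}=\|\K_a^{1/2}u\|$ and $E\phi=\K_au$. Since
$\rho\gtrsim h$, estimates \eqref{eq:sampling} and \eqref{eq:stein} give
$\|\tilde\phi\|_{\tau,a}\lesssim M$ and
$\|\tilde\phi\|_{L^2}\lesssim\rho^\tau M$. Thus
\[
\|\Delta_k\Lambda^\tau\tilde\phi\|_{L^2}\lesssim M\min\{1,(b_k\rho)^\tau\}.
\]
The function $w$ vanishes on $X$, and $\phi-\tilde\phi\in\mathcal N$ is
orthogonal to $g-w$. Therefore
\[
(E'u,g)=\langle\phi,g-w\rangle_{\mathcal H}
=\langle\tilde\phi,g-w\rangle_{\mathcal H}=(\Lambda^\tau\tilde\phi,U).
\]
With \eqref{eq:besov} and $\tau>1/2$, we arrive at
\[
|(E'u,g)|\lesssim M(\rho/a)^{1/2}\sum_{k\ge0}(b_k\rho)^{-1/2}
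\min\{1,(b_k\rho)^\tau\}\lesssim M(\rho/a)^{1/2}.
\]
Taking the supremum over $g$ proves the proposition.
\end{proof}

\end{document}
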